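\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\eps}{\varepsilon}
\newcommand{\N}{\mathcal N}
\newcommand{\K}{\mathcal K}
\newcommand{\on}{\theta_{\rm on}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\Bi}{Bi}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{Spike-Deleting Resonances in a Three-Timescale System: The FitzHugh--Nagumo Model with Slow Periodic Forcing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the number of spikes per burst in the FitzHugh--Nagumo model with timescale ratio $\eps$ and input $E\sin\omega t$. We assume that $\eps$ is small, that $\omega\le\eps^{1+\alpha}$ for a fixed $\alpha>0$, and that $E$ lies in an explicit interval. We prove that, as $\omega$ decreases, spike adding is interrupted infinitely often by the loss of a fixed fraction of the spikes. The losses occur in narrow windows around the frequencies $\eps\Omega/(n\pi)$, where $\Omega$ is an action integral taken to a complex fold of the super-critical manifold. We determine to leading order the spike count outside the windows and the smallest count inside each of them. It follows that the $m$th spike-count boundary is crossed at least a constant times $m$ times, and that the windows do not follow the integer eigenvalue ratios of the folded node. Finally, for fixed $\eps$ and large $n$ satisfying a nonresonance condition, the $n$th window contains a frequency at which the counts of successive bursts can be prescribed freely between the two extreme values, up to a small relative error.
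\end{abstract}

\noindent\textbf{MSC codes} 34E13, 34E17, 34M40, 34C28, 37N25.

\section{Introduction}

A bursting cell alternates between trains of spikes and rest. A basic question about any bursting model is how the number of spikes in a train depends on the parameters. For square-wave bursters, Terman \cite{Terman} analyzed the transition from $m$ to $m+1$ spikes, and Carter \cite{Carter} constructed a continuous branch of orbits that gains spikes through canards. Folded saddle canards play a similar role in parabolic bursters and in three-timescale models \cite{DKR,DK}.

Melland, Curtu and Aminzare \cite{MCA} found a more puzzling picture in the FitzHugh--Nagumo (FHN) model with slow periodic input. In their numerical diagram the spike count is not monotone in the frequency, and the boundaries between counts have cusps. They traced the cusps to curves on which the canard leaving the folded node changes from jumping back to jumping across. They left open how to locate these curves, and speculated that canard bifurcations at integer eigenvalue ratios of the node \cite{Wech} might be responsible.

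In this paper we locate the long folded node canards in the three-timescale limit and determine their effect on the spike count. Write the frequency as $\omega=\eps\delta$. We assume that $\eps$ is small and $\delta\le\eps^\alpha$ for a fixed $\alpha>0$. This covers both the folded node regime $\delta\gg\sqrt\eps$ and the delayed Hopf regime $\delta\ll\sqrt\eps$. The amplitude lies in an interval which, for the parameters of \cite{MCA}, contains the range $0.3\le E\le0.7$ of their bursting diagram. We obtain three results.

\begin{enumerate}
\item There are explicit numbers $\N_-<\N_+$ and $\Omega>0$ with the following properties. Unless $\Omega/\delta$ is close to a multiple of $\pi$, every burst has about $\N_+/\delta$ spikes. Each time $\Omega/\delta$ passes a multiple of $\pi$, the count along any continuous family of solutions falls to about $\N_-/\delta$ and recovers. It never falls further (Theorem~\ref{T1}). For the parameters of \cite{MCA} and $E=0.5$, almost the whole first half of the burst disappears.
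\item The number of times the $m$th spike-count boundary is crossed grows at least linearly in $m$. The resonances are strictly sparser than the integer eigenvalue ratios (Corollary~\ref{C1}).
\item For fixed $\eps$, each sufficiently high resonance that satisfies an arithmetic condition contains a frequency at which all sequences of counts between $\N_-/\delta$ and $\N_+/\delta$ occur, up to a small relative error (Theorem~\ref{T2}).
\end{enumerate}

Our method is continuation in complex time along descending paths, as developed by Neishtadt \cite{Nei87} and Callot \cite{Callot}. The closest result is Neishtadt's recent theorem \cite{Nei26} that a complex fold fixes the maximal delay at a Hopf bifurcation. The two special Riccati solutions in Sec.~\ref{S:split} also appear there. In that setting the critical eigenvalues remain nonreal, and the long delay is the rule. Here they become real within a phase $O(\sqrt\eps)$, one of them is much larger than the other, and a long delay requires an exponentially small quantity to be real. Beno\^it \cite{Benoit} studied a passage from focus to node in a model example. The interaction of folded node and delayed Hopf dynamics is analyzed locally in \cite{KW,LRV}. Kristiansen and Szmolyan \cite{KrSz} describe analytic weak manifolds of planar nodes near a saddle-node, where integer ratios do organize the picture. The selection of discrete parameter values by an oscillating exponentially small term is a familiar idea in asymptotics beyond all orders \cite{STL}.

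Sec.~\ref{S:model} sets up the model, and Sec.~\ref{S:fs} analyzes it for real and complex phases. We prove the main theorem in Sec.~\ref{S:main}, apply it to the spike-count boundaries in Sec.~\ref{S:bd}, and treat irregular bursting in Sec.~\ref{S:chaos}. Sec.~\ref{S:disc} discusses the scope of the results. Technical estimates are proved in the Appendix.

\section{FHN model with slow periodic drive}\label{S:model}

The model is
\begin{equation}\label{FHN}
\frac{dx}{dt}=x-\frac{x^3}3-y-a+E\sin\omega t,\qquad \frac{dy}{dt}=\eps(x-by),
\end{equation}
with $0<b<1$ and $\mu=b(a+2/3)-1>0$. The standard values are $a=0.875$, $b=0.8$. Put
\[
\delta=\frac\omega\eps,\quad R=E\sqrt{b^2+\delta^2},\quad \theta=\omega t-\arctan\frac b\delta,\quad v=y+a-E\sin\omega t-\eps bx,\quad D=\delta\frac d{d\theta}.
\]
Then \eqref{FHN} becomes
\begin{equation}\label{sys}
\eps Dx=f(x)-v,\qquad Dv=g(x)-R\cos\theta,
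\end{equation}
where $f(x)=(1-\eps b)x-x^3/3$ and $g(x)=ab+(1-b)x+bx^3/3$. With $w=f'$, this is
\begin{equation}\label{second}
\eps D^2x-w(x)Dx+g(x)=R\cos\theta .
\end{equation}
The difference $W=X_1-X_2$ of two solutions satisfies
\begin{equation}\label{diff}
\eps D^2W-A\,DW+BW=0,\qquad A=w(X_1),\quad B=\frac{g(X_1)-g(X_2)}{X_1-X_2}+(X_1+X_2)DX_2 .
\end{equation}

For frozen $\theta$, system \eqref{sys} has one equilibrium, at $x_0(\theta)=g^{-1}(R\cos\theta)$. These equilibria form the super-critical manifold. We measure the distance to it by
\[
d(\theta)=|x-x_0|+|v-f(x_0)|.
\]
Since $g(-1)=\mu$, the manifold crosses the fold $x=-1$ at $\theta_N=-\arccos(\mu/R)$ and $\theta_S=-\theta_N$. These are the phases of the folded node and the folded saddle. Between them the frozen system has a singular relaxation cycle, whose period in the time $\theta/\delta$ is
\[
T(\theta)=\int_{-2}^{-1}\frac{x^2-1}{R\cos\theta-g(x)}\,dx+\int_1^2\frac{x^2-1}{g(x)-R\cos\theta}\,dx .
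\]
For the amplitudes considered below, $T$ is even, positive and continuous on $[\theta_N,\theta_S]$. We set
\[
\N(\vartheta)=\int_{\max(\vartheta,\theta_N)}^{\theta_S}\frac{d\theta}{T(\theta)} .
\]

For every large $K$, the set $\K=\{|x|\le K,\ |v+\eps bx|\le K^2\}$ is forward invariant, and we fix such a $K$. A \emph{cycle} is a solution of \eqref{sys} on $[-2\pi,\pi]$ with values in $\K$. It need not be periodic. After a transient, every input period of a solution starting in $\K$ gives a cycle by translation. A \emph{spike} is a crossing of $x=1$ with $Dx>0$. We write $N$ for the number of spikes of a cycle in $[-\pi,\pi)$, and $\on$ for the phase of the first of them.

The super-critical manifold has no real folds, but it has complex ones. Let $\kappa=\sqrt{(1-b)/b}$ and $\gamma=\frac23b\kappa^3$. Then $g'(i\kappa)=0$ and $g(i\kappa)=ab+i\gamma$. Define $\theta_*=\sigma_*+is_*$ by
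\[
R\cos\theta_*=ab+i\gamma,\qquad -\pi/2<\sigma_*<0<s_* .
\]
We assume throughout that
\begin{equation}\label{range}
E_0<E<a,\qquad E_0=\frac\mu b\Big(1+\frac{\gamma^2}{a^2b^2-\mu^2}\Big)^{1/2}.
\end{equation}
For the standard values, $E_0=\frac7{24}\sqrt{99/98}\approx0.2932$. For small $\delta$, \eqref{range} gives $\mu<R<ab$. It also gives $\theta_N<\sigma_*$, because $a^2b^2/\cos^2\sigma-\gamma^2/\sin^2\sigma$ increases with $|\sigma|$, equals $R^2$ at $\sigma_*$, and exceeds $R^2$ at $\theta_N$.

\medskip\noindent\textbf{Conventions.} We fix $\alpha>0$ and a compact set $J\subset(E_0,a)$. The symbol $o(1)$ refers to $\eps\to0$, uniformly in $0<\delta\le\eps^\alpha$, in $E\in J$, and in the solutions considered. Positive constants $c,C$ are uniform in the same sense. All constructions are locally uniform in $R$, so in proofs we may take $J$ small.

\section{Fast-slow analysis for real and complex phases}\label{S:fs}

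\subsection{Real phases}

We use the classical convergence theorem for relaxation oscillations \cite{MR,SW}, in the following form.

\medskip\noindent\textbf{(F)} On bounded intervals of the time $\theta/\delta$, solutions starting in a compact set disjoint from the middle branch $\{v=x-x^3/3,\ |x|\le1\}$ converge uniformly, as curves and with their jump times, to the singular solutions of the frozen system as $\eps,\delta\to0$. This requires $g(x)\ne R\cos\theta$ at the folds they meet. The same holds in backward time for singular solutions that fall onto the interior of the middle branch and stay there.

\begin{proposition}\label{P:real}
Solutions in $\K$ have the following properties, with phases taken modulo $2\pi$.

i) Consecutive spikes are at least $c\delta$ apart in phase.

ii) If the solution is in $\K$ at $\theta_S$, then $d=o(1)$ on compact subsets of $(\theta_S,\theta_N+2\pi)$.

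iii) Let $\vartheta\in(\theta_N,\theta_S)$. If $|x|\le1$ and $|v|\le\frac23-c$ at $\vartheta$, then $d=o(1)$ on compact subsets of $(\theta_N,\vartheta)$, and $|x|<1$ from any such subset up to, but excluding, $\vartheta$.

iv) Let $\vartheta\in(\theta_N,\theta_S)$. If $d(\vartheta)\ge c$, there is a spike in $[\vartheta,\vartheta+C\delta]$, and $[\vartheta,\pi)$ contains $(\N(\vartheta)+o(1))/\delta$ spikes.

v) Let two solutions stay in an interval of $x$-values on which $2c\le\pm w\le C/2$, and let $(W,V)$ be their difference. The cone $c\le\pm V/W\le C$ is backward invariant for the sign $+$ and forward invariant for the sign $-$. In this cone $W$ keeps its sign, and over a phase interval of length $l$ it shrinks at most by a factor $c'e^{-C'l/\delta}$.
\end{proposition}

\begin{proof}
i) For $x\ge0$ we have $Dv>0$, so $\eps D^2x=-Dv<0$ at critical points of $x$. Between two spikes the solution must therefore cross $x=1$ downward and then $x=0$ upward. At these crossings $v\ge f(1)$ and $v\le0$, respectively, and $|Dv|\le C$.

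ii) At these phases $Dv\ge c$ near the middle branch, so the solution leaves a thin neighborhood of that branch in bounded time. All singular solutions starting outside the neighborhood tend to the equilibrium. Apply (F), starting a long fixed time before the phase in question.

iii) In backward time the singular solution falls onto the middle branch and tends to the equilibrium. Apply (F) on successive time intervals of fixed length. This also shows that, within a compact subset of $(\theta_N,\theta_S)$, a sufficiently small value of $d$ forces $d$ to be small at all earlier phases.

iv) Fix a small $\eta'>0$. By the last observation, $d\ge c'$ on $[\vartheta,\theta_S-\eta']$. A thin neighborhood of the middle branch, with $\{d<c'\}$ removed, has two components, and on each of them $Dv$ is bounded away from zero. So the solution leaves this neighborhood in bounded time, and by (F) it spikes in bounded time. Restarting (F) at each spike shows that, from the second spike until $\theta_S-\eta'$, spikes are $\delta(T(\theta)+o(1))$ apart. By i) and ii), only $O(\eta'/\delta)$ spikes follow. Let $\eta'\to0$.

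v) We have $\eps DW=\bar wW-V$ and $DV=\bar gW$, where $\bar w,\bar g$ are mean values of $w,g'$. The ratio $q=V/W$ satisfies $Dq=\bar g-q(\bar w-q)/\eps$, which has the required sign on both edges of the cone. In the cone, $|DV|\le C'|V|$.
\end{proof}

\subsection{The complex fold and the action integrals}

Write $\theta=\sigma+is$. Let $\Sigma$ be the half-strip $-\pi<\sigma<0$, $s>0$, cut along the arc $\Gamma$ on which $R\cos\theta\in[ab,ab+i\gamma]$. This arc runs up and to the left from the imaginary axis to $\theta_*$. Away from $x_0=\pm1$, the frozen equilibrium has a small eigenvalue $\lambda$, given by
\[
\eps\lambda^2-w(x_0)\lambda+g'(x_0)=0,\qquad \lambda=\lambda_0(1+O(\eps)),\qquad \lambda_0=\frac{g'(x_0)}{1-x_0^2}=\frac1{1-x_0^2}-b .
\]
Using paths in $\Sigma$ that stay away from $\theta_N$, define
\begin{equation}\label{actions}
P(\theta)=\Re\int_{\theta_*}^\theta\lambda_0\,d\theta,\qquad \Omega=\Im\int_0^{\theta_*}\lambda\,d\theta,\qquad \Pi=\Im\int_0^{-\pi}\lambda\,d\theta .
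\end{equation}
Let $\Omega_0,\Pi_0$ be the values of $\Omega,\Pi$ at $\eps=0$. Put $\chi=-\arg(-\sin\theta_*)\in(0,\pi/2)$.

\begin{proposition}\label{P:geo}
i) The function $x_0$ is holomorphic in $\Sigma$. There $\Im w(x_0)>0$, $\Im\lambda_0<0$ and $\partial_sP>0$.

ii) Near $\theta_*$, let $\phi=\arg(\theta-\theta_*)\in(\chi-\pi/2,\chi+3\pi/2)$. Then $|\lambda_0|\asymp|\theta-\theta_*|^{1/2}$ and
\begin{equation}\label{arg}
\arg\lambda_0=\tfrac12(\phi-\chi-3\pi/2)+O(|\theta-\theta_*|^{1/2}).
\end{equation}

iii) $P$ has exactly two zeros $\theta_A,\theta_B$ in $[-\pi,0]$, is negative between them, and
\[
-\pi<\theta_A<\theta_N<\sigma_*<\theta_B<0 .
\]

iv) $0<\Omega_0<\Pi_0=\pi\rho_0$, where $\rho_0=1/(2\sqrt{R^2-\mu^2})$.
\end{proposition}

\begin{proof}
i) The map $R\cos\theta$ sends $\Sigma$ conformally onto the upper half-plane cut along $[ab,ab+i\gamma]$. Following the boundary shows that $g$ maps the region
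\[
\Re x<0,\qquad 0<\Im x<\sqrt{3\kappa^2+3(\Re x)^2}
\]
conformally onto the same set. So $x_0$ lies in the second quadrant and $\Im x_0^2<0$. This gives the first two inequalities, and $\partial_sP=-\Im\lambda_0$.

ii) The function $x_0$ has a square-root branch point at $\theta_*$. The lower side of $\Gamma$ has direction $\phi=\chi+3\pi/2$. On it $x_0\in[0,i\kappa)$, so $\lambda_0>0$.

iii) On $[-\pi,0]$, $\lambda_0$ has the sign of $\theta-\theta_N$, with a simple pole of residue $\rho_0$ at $\theta_N$. So $P$ decreases to $-\infty$ and then increases. By i), $P(\sigma_*)<0$. Follow the imaginary axis from $0$ to $\Gamma$, and then the lower side of $\Gamma$ to $\theta_*$. Along this path $\lambda_0>0$, $s$ increases, and $\sigma$ decreases on $\Gamma$. Hence $P(0)>0$ and $\Omega_0>0$.

As $s\to\infty$, $\lambda_0=-b+O(e^{-2s/3})$. So $P(\sigma+i\infty)$ exists and has slope $-b$ in $\sigma$. It is positive at $\sigma_*$ by i), hence on $[-\pi,\sigma_*]$. On the line $\sigma=-\pi$, $\lambda_0$ is real and $P$ is constant. Thus $P(-\pi)>0$.

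iv) The residue gives $\Pi_0$. We have just seen that $P>0$ at $s=\infty$ for $\sigma\le\sigma_*$, and on the lower side of $\Gamma$ for $\sigma>\sigma_*$. So $P$ vanishes on a continuous graph over $[\theta_A,\theta_B]$ that passes through $\theta_*$. Along it $\Im(\lambda_0\,d\theta)=|\lambda_0|^2d\sigma/\Im\lambda_0$. Hence $\Im\int\lambda_0$ increases strictly from $\theta_B$ through $\theta_*$ to $\theta_A$, and $\Omega_0<\Pi_0$.
\end{proof}

We call $\theta_B$ the \emph{buffer phase}, and put $\N_+=\N(\theta_N)$ and $\N_-=\N(\theta_B)$. Then $\frac12\N_+<\N_-<\N_+$.

\begin{remark}\label{R:half}
We have $\lambda_0\le1-b$ on the lower side of $\Gamma$, and $\lambda_0\ge\lambda_0(0)$ on $[\theta_B,0]$. Computing $P(0)$ along these two paths gives $|\theta_B|\le(1-b)|\sigma_*|/\lambda_0(0)$. For the standard values and $E=0.5$, this yields $-0.012<\theta_B<0$, whereas $\theta_N\approx-0.948$. So $\N_-$ is only slightly larger than $\frac12\N_+$.
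\end{remark}

\begin{remark}\label{R:ratio}
The ratio $\Pi_0/\Omega_0$ is analytic in $R\in(\mu,ab)$. On the path used in iii), $\lambda_0=1/(2(R\cos\theta-\mu))+O(1)$. Integration gives $\Omega_0=\pi\rho_0+O(1)$ as $R\to\mu$. So the ratio tends to $1$ at the folded saddle-node, and by iv) it is not constant.
\end{remark}

\subsection{Continuation of solutions}

We use the closed domains
\begin{align*}
U^a&=\{\sigma\ge\theta_0,\ \ \sigma-\beta|s|\le\theta_N-r^2,\ \ |s|\le h_a(\sigma)\},\\
U^\vartheta&=\{\sigma\le\vartheta,\ \ \sigma+\beta|s|\ge\theta_N+r^2,\ \ |s|\le h_\vartheta(\sigma)\},\qquad \theta_N<\vartheta<\theta_B,\\
U^r&=\{\sigma\le\theta_C,\ \ \sigma+\beta|s|\ge\theta_N+r^2,\ \ |s|\le(1-L\delta^{2/3})h_r(\sigma)\},\\
U^+&=\{\theta_N+r^2\le\sigma+\beta s\le\sigma_*+\beta s_*-L\delta^{2/3},\ \ \max(0,\sigma-\sigma_*+s_0)\le s\le h_+(\sigma)\}.
\end{align*}
The \emph{roofs} $h$ are slightly tilted level curves of $P$, constructed in Appendix~\ref{A:dom}. The first three domains have real \emph{vertices} $\theta_0$, $\vartheta$, $\theta_C$, where their roofs vanish. Here $\theta_0\in(-\pi,\theta_A)$, and $\theta_C\in(\theta_B,0)$ is as close to $\theta_B$ as we wish. The roofs $h_a$ and $h_+$ lie in $\{P>0\}$. The roof $h_r$ passes through $\theta_*$, where it consists of the rays $\phi=\pi$ and $\phi=3\pi/2+3\chi/4$. Each argument uses finitely many $\vartheta$. We choose $s_0$, $\beta$, $r$ small, in this order, and then $L$ large.

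Let $G=|g'(x_0)|$, so that $G\asymp|\theta-\theta_*|^{1/2}$ in the upper half of each domain. Call $\theta$ an \emph{inner point} of a domain if the domain contains the disc of radius $cG(\theta)^2$ about $\theta$, for a fixed small $c$. The next two propositions are proved in Appendices~\ref{A:out} and~\ref{A:tr}.

\begin{proposition}\label{P:out}
There is $d_0>0$ such that every real solution with $d\le d_0$ at the vertex of $U^a$, $U^\vartheta$ or $U^r$ continues holomorphically to that domain. There is also a holomorphic solution $X^+$ on $U^+$. These solutions satisfy
\[
|X-x_0|\le CG\,\big(d+\sup\delta G^{-3}\big),
\]
where $d$ is the value at the vertex, and $d=0$ for $X^+$. At inner points,
\begin{equation}\label{exp}
X=x_0+\delta x_1+O(\delta^2G^{-5}),\qquad x_1=w(x_0)x_0'/g'(x_0)=O(G^{-2}).
\end{equation}
\end{proposition}

We call a real solution \emph{quiet} at a vertex if $d\le d_0$ there. It is a \emph{left solution} if it is quiet at $\theta_0$, and a \emph{right solution} if it is quiet at a vertex $\vartheta$ or $\theta_C$. Differences of solutions are nearly constant multiples of
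\begin{equation}\label{S}
S(\theta)=-\frac{g'(x_0)}{b^3\kappa\,w(x_0)^2}\exp\Big(\frac1\delta\int_{\theta_*}^\theta\lambda\,d\theta\Big).
\end{equation}

\begin{proposition}\label{P:tr}
Let $W$ be the difference of two solutions from Proposition~\ref{P:out}. At common inner points with $s\ge0$ and $\delta G^{-3}$ sufficiently small,
\begin{equation}\label{tr1}
|(W/S)'|\le C(\eps G^{-1}+\delta G^{-5})\,|W/S|+e^{-cG^2/(\eps\delta)} .
\end{equation}
In particular, if a fixed path in $\{s\ge0\}$ joins $\theta'$ to $\theta''$ inside both domains, then for some $c_0>0$
\begin{equation}\label{tr2}
(W/S)(\theta'')=(1+o(1))\,(W/S)(\theta')+O(e^{-c_0/(\eps\delta)}).
\end{equation}
\end{proposition}

\subsection{Passage through the folded node}

The domains avoid $\theta_N$, near which the frozen equilibrium changes from node to focus and back. The next result reduces the whole passage to one complex equation, whatever the size of $\delta/\sqrt\eps$.

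\begin{proposition}\label{P:fold}
There is a point $\theta_1=\theta_N+ir+O(r^2)+o(1)$, continuous in $\delta$ and interior to all the domains, with the following property. A left solution and a right solution are the same real solution if and only if their continuations have the same value $x$ at $\theta_1$. In that case $x=x_0+o(1)$ on $[\theta_N-r^2,\theta_N+r^2]$.
\end{proposition}

\begin{proof}
Fix an integer $M\ge2+4/\alpha$, so that $\delta^{M-2}\le\eps^4$. Starting from $x_0$, apply $M$ times the map
\[
X\mapsto g^{-1}\big(R\cos\theta+Df(X)-\eps D^2X\big),
\]
and call the result $\hat x$. By Cauchy's estimates, this map contracts distances by a factor $O(\delta)$ on slightly smaller sets. So $\hat x$ is holomorphic in a fixed disc about $\theta_N$ and solves \eqref{second} up to $O(\delta^M)$. Also, each solution of Proposition~\ref{P:out} equals $\hat x+O(\delta^M)$ on compact subsets of the disc interior to its domain.

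Let $\hat B=g'(\hat x)+2\hat xD\hat x$, which is $1+o(1)$ at $\theta_N$. Introduce $\zeta=\int\hat B^{1/2}d\theta$, and let a dot denote $\delta\,d/d\zeta$. By \eqref{diff}, $\xi=X-\hat x$ satisfies
\[
\eps\ddot\xi-(k+O(\xi))\dot\xi+(1+O(\xi))\xi=O(\delta^M),\qquad k=\frac{w(\hat x)\hat B^{1/2}-\eps D\hat B^{1/2}}{\hat B}.
\]
The function $k$ is real on the real axis, and has a simple zero with positive derivative at $\theta_N+o(1)$. We put $\zeta=0$ there. In the square $|\Re\zeta|,|\Im\zeta|\le r$, the set $\mathcal V=\{\Re k=0\}$ is a symmetric arc $\Re\zeta=O(|\Im\zeta|^2)$. Let $\theta_1$ be its upper end.

Since $r\ll\beta$, the part of the boundary of the square to the left of $\mathcal V$ is interior to $U^a$. Follow a left solution along horizontal lines from the left side of the square to $\mathcal V$. On these lines $\Re k\le0$, so $\mathcal E=(|\xi|^2+\eps|\dot\xi|^2)^{1/2}$ obeys
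\[
\dot{\mathcal E}\le C(\mathcal E^2+\delta^M)/\eps .
\]
Initially $\mathcal E=O(\delta^M)$. As long as $\mathcal E^2\le\delta^M$ we obtain $\mathcal E\le C\delta^{M-1}/\eps$, and this bound in turn keeps $\mathcal E^2$ below $\delta^M$. So the solution is holomorphic up to $\mathcal V$, with $|\xi|+|\dot\xi|=O(\eps^2)$. The same argument applies to right solutions, moving leftward. In both cases the value at $\theta_1$ is the continuation of the real solution along $\mathcal V$. This proves necessity and the last assertion.

Conversely, suppose that the difference $W$ vanishes at $\theta_1$. Since $W$ is real on the real axis, it vanishes at both ends of $\mathcal V$. On $\mathcal V$, \eqref{diff} reads $\eps\ddot W-\tilde k\dot W+\tilde bW=0$, with $\tilde k=k+O(\eps^2)$, $\dot{\tilde k}=o(1)$ and $\tilde b=1+o(1)$. Write $W=Y\exp\big(\int\tilde k\,d\zeta/(2\eps\delta)\big)$. As $k$ is imaginary on $\mathcal V$,
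\[
\eps^2\ddot Y=-QY,\qquad Q=-\tfrac14\tilde k^2+\tfrac12\eps\dot{\tilde k}+\eps\tilde b=\tfrac14|k|^2+\eps+o(\eps).
\]
Multiply by $\bar Y\,d\zeta$ and integrate upward along $\mathcal V$, as in Hille's Green transform \cite{Hille}:
\[
\eps^2\int_{\mathcal V}|\dot Y|^2\,d\bar\zeta=\int_{\mathcal V}Q|Y|^2\,d\zeta .
\]
The left side has nonpositive imaginary part. The right side has positive imaginary part unless $Y\equiv0$. Hence $W\equiv0$.
\end{proof}

\section{The spike-deleting mechanism}\label{S:main}

\subsection{Splitting of the attracting and repelling solutions}\label{S:split}

\begin{proposition}\label{P:split}
Let $X^a$ be a left solution and let $X^r$ be quiet at $\theta_C$. Then
\[
(X^a-X^r)(\theta_1)=(1+o(1))\,S(\theta_1).
\]
\end{proposition}

\begin{proof}
The interior of $U^a\cap U^+$ is connected and contains a point with $P>0$. There $|S|\to\infty$, so \eqref{tr2} gives $(X^a-X^+)(\theta_1)=o(S(\theta_1))$. It remains to treat $W=X^+-X^r$.

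Put $\theta=\theta_*+\delta^{2/3}\tilde\theta$ and $X=i\kappa+\delta^{1/3}u$. For large $|\tilde\theta|$, the sector $2\pi/3\le\phi\le5\pi/4$ consists of inner points of $U^+$. Likewise $5\pi/4\le\phi\le3\pi/2+\chi/2$ consists of inner points of $U^r$. By \eqref{exp} and Montel's theorem, every parameter sequence with $\eps\to0$ has a subsequence along which the rescaled solutions converge, locally uniformly near these sectors, to limits $u^+$ and $u^r$. Let $u_0$, a multiple of $\tilde\theta^{1/2}$, be the limit of the rescaled $x_0$. By \eqref{second} and \eqref{exp}, both limits satisfy
\[
du/d\tilde\theta=ib^2\kappa\,(u^2-u_0^2),\qquad u=u_0\big(1+O(|\tilde\theta|^{-3/2})\big).
\]

The exponent in \eqref{S} tends to $\frac43ib^2\kappa\,\tilde\theta u_0$. Write this as $-\frac43z^{3/2}$, with $z$ proportional to $\tilde\theta$. By \eqref{arg} we may take $\arg z=\phi-7\pi/6-\chi/3$. The substitution $u=u_0z^{-1/2}\psi'(z)/\psi(z)$ gives Airy's equation $\psi''=z\psi$.

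On the ray $\phi=2\pi/3$ we have $-\pi<\arg z<-\pi/3$. Since $\psi'/\psi\sim z^{1/2}$, the function $\psi$ belonging to $u^+$ decays there. So it is a multiple of $\Ai(e^{2\pi i/3}z)$, that is, of $\Bi+i\Ai$. On the ray $\phi=3\pi/2+\chi/2$ we have $\pi/3<\arg z<\pi$, so $u^r$ belongs to $\Bi-i\Ai$. On the common ray $\phi=5\pi/4$ we have $|\arg z|<\pi/12$. The Wronskian and the asymptotics of the Airy functions \cite[Ch.~9]{DLMF} give there
\[
u^+-u^r=\frac{-2iu_0z^{-1/2}}{\pi(\Ai^2+\Bi^2)}=-2iu_0\,e^{-\frac43z^{3/2}}\big(1+O(|z|^{-3/2})\big).
\]
The leading term is exactly the limit of $\delta^{-1/3}S$.

Thus $W/S=1+O(l^{-3/2})+o(1)$ at $\tilde\theta=le^{5\pi i/4}$, for each large fixed $l$. From this point follow the ray for a short fixed distance, and then a fixed path inside $U^+\cap U^r$ to $\theta_1$. Along the way, the coefficient in \eqref{tr1} has integral $O(\eps+l^{-3/2})$, and the last term has integral $o(1)$. So $(W/S)(\theta_1)=1+O(l^{-3/2})+o(1)$. Let $l\to\infty$.
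\end{proof}

\subsection{Resonance windows and the loss of spikes}

In the statements below, $\theta_N,\theta_B,\N,\Omega,\Pi$ are evaluated at $R=bE$, so they do not depend on $\delta$. The true $R$ is $bE+O(\delta^2)$. This changes these quantities, and also $\Omega/\delta$ and $\Pi/\delta$, by $o(1)$ only. Given $0<\eta<1$, the $n$th \emph{window} is
\[
\mathcal W_n=\{\delta:\ |\Omega/\delta-n\pi|<\eta\}.
\]
A continuous family of cycles $x_\tau$, $0\le\tau\le1$, \emph{crosses} $\mathcal W_n$ if $\eps$ and $E$ are fixed and $\delta=\delta_\tau$ moves continuously from one end of $\mathcal W_n$ to the other.

\begin{theorem}\label{T1}
Let $0<b<1$, $\mu>0$, $\alpha>0$ and $0<\eta<1$, and let $J\subset(E_0,a)$ be compact. There is $\eps_0>0$ such that the following holds for $E\in J$, $0<\eps<\eps_0$ and $0<\delta\le\eps^\alpha$.

i) Every cycle satisfies $\theta_N-\eta\le\on\le\theta_B+\eta$ and $|\delta N-\N(\on)|\le\eta$.

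ii) If $\delta$ lies in no window, every cycle satisfies $|\on-\theta_N|\le\eta$.

iii) Let $\theta_N+\eta\le\vartheta\le\theta_B-\eta$. Every continuous family of cycles that crosses a window contains two cycles with $|x-x_0|\le\eta$ on $[-\pi,\vartheta-\eta]$ and $|\on-\vartheta|\le\eta$. One jumps across from the middle branch to $x(\vartheta)=1$, and the other jumps back to $x(\vartheta)=-1$.

Thus, up to errors $O(\eta)$, $\delta N$ equals $\N_+$ outside the windows, and its minimum along every crossing family equals $\N_-$.
\end{theorem}

\begin{proof}
By Proposition~\ref{P:real}~ii), every cycle is a left solution and has no spike in $[-\pi,\theta_N-o(1)]$. Suppose a cycle is quiet at a vertex $\vartheta<\theta_B$. Propositions~\ref{P:out} and~\ref{P:fold} then give
\begin{equation}\label{quiet}
|x-x_0|\le Cd(\vartheta)+o(1)\quad\text{on }[-\pi,\vartheta].
\end{equation}
Decreasing $d_0$ if necessary, we conclude that it has no spike there.

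i) No cycle is quiet at $\theta_C$. Otherwise it could serve as both $X^a$ and $X^r$, and Propositions~\ref{P:fold} and~\ref{P:split} would contradict each other. Take a finite grid of vertices in $(\theta_N,\theta_B)$, followed by $\theta_C$, with all gaps from $\theta_N$ onward less than $\eta'$. Let $\vartheta$ be the first vertex at which the cycle is not quiet. There is no spike before $\vartheta-2\eta'$. Proposition~\ref{P:real}~i) and iv) give $\on=\vartheta+O(\eta')$ and $\delta N=\N(\vartheta)+O(\eta')$. Take $\eta'\ll\eta$.

ii) From now on $X^r$ is the solution with $d(0)=0$. It depends continuously on $\delta$, and is quiet at all right vertices by Proposition~\ref{P:real}~iii). For real $\vartheta'\in(\theta_N,0)$ we have
\begin{equation}\label{Sreal}
S(\vartheta')=-|S(\vartheta')|\,e^{-i\Omega/\delta}.
\end{equation}
Suppose a cycle $x$ is quiet at a vertex $\vartheta<\theta_N+\eta$, and take a real $\vartheta'$ inside $U^\vartheta$. By Propositions~\ref{P:fold} and~\ref{P:split} and by \eqref{tr2}, $(x-X^r)(\vartheta')=(1+o(1))S(\vartheta')$. The left side is real. So $\sin(\Omega/\delta)=o(1)$, and $\delta$ lies in a window. Outside the windows no cycle is quiet at $\vartheta$, and Proposition~\ref{P:real}~iv) gives the claim.

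iii) By compactness we may let $\vartheta$ range over a short closed interval $I\subset(\theta_N,\theta_B)$. Fix $\vartheta'<\vartheta''$ just to the left of $I$, and take $\vartheta''$ as a vertex. Fix one of the values $\pm1$ and a small $\Delta_0>0$. For $|\Delta|\le\Delta_0$, let $Z=Z_{\Delta,\vartheta}$ be the solution with
\[
x(\vartheta)=\pm1,\qquad v(\vartheta)=f(x_0(\vartheta))+\Delta .
\]
By Proposition~\ref{P:real}~iii), $Z$ has $d(\vartheta'')=o(1)$, so it is a right solution. Let $X$ be any real solution with $d=o(1)$ on $[\vartheta',\max I]$, and set
\[
\nu=(Z-X)(\vartheta')/|S(\vartheta')|\in\mathbb R .
\]
By \eqref{tr2} and \eqref{Sreal},
\begin{equation}\label{ZX}
e^{-i\Omega/\delta}\,(X-Z)(\theta_1)/S(\theta_1)=(1+o(1))\,\nu+O(e^{-c_0/(\eps\delta)}).
\end{equation}

Let $|\Delta|=\Delta_0$. After one unit of backward time, $Z$ is $o(1)$-close to a point of the middle branch at distance at least $c$ from the equilibrium, on the side given by the sign of $\Delta$. By Proposition~\ref{P:real}~v), $(Z-X)(\vartheta')$ has the sign of $\Delta$ and modulus at least $ce^{-C(\vartheta-\vartheta')/\delta}$. On the other hand $|S(\vartheta')|\le e^{-c/\delta}$, because $P<0$ near $I$. If $\max I-\vartheta'$ is small enough, it follows that
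\begin{equation}\label{nu}
\nu\ge2\ \text{ for }\Delta=\Delta_0,\qquad \nu\le-2\ \text{ for }\Delta=-\Delta_0 .
\end{equation}

Now let $x_\tau$ cross a window, and take $X=X^r$. On the rectangle $[0,1]\times[-\Delta_0,\Delta_0]$ define the continuous function
\begin{equation}\label{F}
\mathcal F(\tau,\Delta)=e^{-i\Omega/\delta}\,(x_\tau-Z)(\theta_1)/S(\theta_1).
\end{equation}
Proposition~\ref{P:split} and \eqref{ZX} give
\[
\mathcal F=\nu+e^{-i\Omega/\delta}+o(1+|\nu|).
\]
The real part of $\nu+e^{-i\Omega/\delta}$ has opposite signs on the sides $\Delta=\pm\Delta_0$. Its imaginary part takes the two opposite values $\pm\sin\eta$ on the sides $\tau=0,1$. So on the boundary it has winding number $\pm1$ and modulus at least $c(1+|\nu|)$. Then $\mathcal F$ has the same winding number, and vanishes somewhere in the rectangle.

At such a zero, $x_\tau=Z$ by Proposition~\ref{P:fold}. Estimate \eqref{quiet} at $\vartheta''$ gives the closeness to $x_0$. By Proposition~\ref{P:real}~iii) and iv), $\on=\vartheta$ if $x(\vartheta)=1$, and $\on=\vartheta+O(\delta)$ if $x(\vartheta)=-1$.
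\end{proof}

\section{Consequences for the spike count boundaries}\label{S:bd}

A numerical spike-adding diagram is obtained by fixing an initial state and counting the spikes in a later input period. For fixed $E$ and $\eps$, this gives a cycle that depends continuously on $\delta$. If spike adding were monotone, the count would pass each integer once.

\begin{corollary}\label{C1}
In the setting of Theorem~\ref{T1}, let $\eta$ and then $\eps_0$ be sufficiently small, and fix $E\in J$ and $\eps<\eps_0$.

i) Let a cycle depend continuously on $\delta\in(0,\eps^\alpha]$. For all large $m$, its count switches between $N\ge m$ and $N<m$ at least
\[
\Big[\frac{2\Omega_0}\pi\Big(\frac1{\N_-}-\frac1{\N_+}\Big)-O(\eta)\Big]\,m
\]
times as $\delta$ decreases.

ii) Every window in $(0,\eps^\alpha]$ is crossed by a continuous family of solutions with the period of the input. So all the canards of Theorem~\ref{T1}~iii) occur as periodic solutions.

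iii) Let $\delta_k\le\eps^\alpha$ be the value of $\delta$ at which the folded node has eigenvalue ratio $k\in\mathbb N$. Of any two consecutive values $\delta_k,\delta_{k+1}$, at least one lies in no window. The asymptotic number of windows per integer ratio is $\Omega_0/\Pi_0+O(\eps)<1$.
\end{corollary}

\begin{proof}
i) Let $m/(\N_+-C\eta)\le1/\delta<m/(\N_-+C\eta)$. By Theorem~\ref{T1}, $N\ge m$ at the ends of each window in this range, and $N<m$ somewhere inside it. The windows have spacing $\pi/\Omega$ in $1/\delta$, and each gives two switches.

ii) The period map sends the compact convex set $\K$ into itself. By Browder's theorem \cite{Browder}, the fixed points of a continuous one-parameter family of such maps contain a continuum joining the ends of the parameter interval. The map is analytic in the state and in $\delta$. So the fixed point set is compact and semianalytic, and its components are path connected \cite{BM}.

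iii) The desingularized flow at the node has trace $-1$ and determinant $2\delta\sqrt{R^2-\mu^2}$ \cite[Sec.~3.3]{MCA}. The ratio $k$ of strong to weak eigenvalue therefore satisfies $k+2=\rho_0/\delta_k+O(\delta_k)$. Hence
\[
\Omega/\delta_{k+1}-\Omega/\delta_k=\pi\Omega_0/\Pi_0+O(\eps+\delta_k).
\]
By Proposition~\ref{P:geo}~iv), this lies in $(2\eta,\pi-2\eta)$.
\end{proof}

\section{Irregular bursting inside the windows}\label{S:chaos}

Outside the windows, the parameters determine the spike count to leading order. Inside them this can fail as strongly as Theorem~\ref{T1}~i) allows.

\begin{theorem}\label{T2}
Let $0<b<1$, $\mu>0$, $E\in(E_0,a)$ and $0<\eta\le1/4$. For every sufficiently small $\eps$ there is $n_0(\eps)$ with the following property. If $n\ge n_0$ and
\begin{equation}\label{nonres}
\operatorname{dist}(n\Pi/\Omega,\mathbb Z)\ge\eta,
\end{equation}
then there is $\delta\in\mathcal W_n$ such that, for every sequence $\vartheta_0,\vartheta_1,\dots$ in $[\theta_N,\theta_B]$, some solution satisfies
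\[
|\on-\vartheta_j|\le\eta,\qquad |\delta N-\N(\vartheta_j)|\le C\eta
\]
in its $j$th cycle for all $j\ge0$.
\end{theorem}

By Remark~\ref{R:ratio}, for $E$ outside a discrete set and small $\eps$, the ratio $\Pi/\Omega$ is not an integer. Then infinitely many $n$ satisfy \eqref{nonres}.

\begin{proof}
Choose finitely many short intervals $I$ of positive length, as in the proof of Theorem~\ref{T1}~iii), such that the $\eta$-neighborhood of each point of $[\theta_N,\theta_B]$ contains one of them. A cycle has \emph{type $I$} if it equals some $Z_{\Delta,\vartheta}$ with $\vartheta\in I$ and $x(\vartheta)=1$. By Theorem~\ref{T1}~i), it suffices to realize every sequence of types. Fix a real point $\theta_L$ inside $U^a$. Fix $c_0$ so that \eqref{ZX} holds for each $I$ and \eqref{tr2} holds from $\theta_L$ to $\theta_1$. Put $\theta_\pm=\theta_S-2\pi\pm\eta'$, with $\eta'$ chosen below.

\emph{Step 1: contraction during spiking.} For small $\eps$ and $0\le\theta\le\theta_S-\eta'/2$, the frozen system has a limit cycle attracting a fixed neighborhood of the singular relaxation cycle \cite{KS}. Its Floquet exponent is the mean of $w/\eps$. This is at most $-c/\eps$, with $c$ independent of $\eta'$ because $T$ is bounded. For fixed $\eps$ and small $\delta$, these cycles persist as a $C^1$-close, locally invariant cylinder that attracts at almost the same rate \cite{Fen}. So at the phase $\theta_S-\eta'$, all cycles of type $I$ lie within $O(e^{-2c_1/(\eps\delta)})$ of one closed curve. This curve crosses the upstroke section $x=1$ once, transversally. The constant $c_1>0$ is independent of $\eta'$ and $\eps$, while the implied constant may depend on $\eps$.

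Put $H=\exp(-\min(c_0,c_1)/(2\eps\delta))$. By Gronwall's inequality we can fix $\eta'$, independently of $\eps$ and $\delta$, so that the flow between $\theta_-$ and $\theta_+$ changes distances in $\K$ by a factor of at most $H^{-1/4}$.

\emph{Step 2: choice of $\delta$.} Let $x_*$ be the cycle with $d(\theta_-)=0$. It depends continuously on $\delta$. Apply Theorem~\ref{T1}~iii) to it with a much smaller $\eta$. We obtain $\delta\in\mathcal W_n$ at which $x_*$ has $d=o(1)$ near all the intervals $I$. Since $\Omega/\delta$ is then very close to $n\pi$, \eqref{nonres} gives $|\sin(\Pi/\delta)|\ge\sin\eta$. Fix this $\delta$. Call a continuous family of cycles $x_\tau$ \emph{wide} if $(x_\tau-x_*)(\theta_L)$ takes both values $\pm H$.

Let $x_\pm$ be the solutions whose data at $\theta_+$ differ from those of $x_*$ by $\pm H^{1/2}(1,w(x_0))$. At $\theta_-$ they are within $O(H^{1/4})$ of the equilibrium. By Proposition~\ref{P:real}~v),
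\begin{equation}\label{xpm}
\pm(x_\pm-x_*)(\theta_L)\ge H^{1/2}e^{-C/\delta}\ge2H .
\end{equation}
In particular, the segment joining their data defines a wide family.

\emph{Step 3: for each $I$, a wide family contains a closed subfamily of type $I$ whose onsets cover $I$.} Restrict to a subinterval with the values $\pm H$ at its ends. Put $\nu_L=(x_\tau-x_*)(\theta_L)/|S(\theta_L)|$, and note that $S(\theta_L)=-|S(\theta_L)|e^{i(\Pi-\Omega)/\delta}$. Use \eqref{tr2}, and \eqref{ZX} with $X=x_*$. The function \eqref{F} becomes
\[
\mathcal F=\nu-\nu_Le^{-i\Pi/\delta}+o(|\nu|+|\nu_L|)+O(H^2).
\]
On the boundary of the $(\tau,\Delta)$-rectangle, $|\nu|+|\nu_L|\ge He^{-C/\delta}\gg H^2$. The pair $(\nu_L,\nu)$ has winding number $\pm1$ there, by \eqref{nu} and the choice of the ends. The leading term of $\mathcal F$ is a uniformly invertible real-linear function of this pair. So $\mathcal F$ has degree $\pm1$ and no boundary zeros, for every $\vartheta\in I$.

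By the Leray--Schauder continuation principle \cite{LS}, the zeros in $(\tau,\Delta,\vartheta)$ then contain a continuum joining the two ends of $I$. By Proposition~\ref{P:fold}, its projection to $\tau$ is the required interval.

\emph{Step 4: the successors $x_\tau(\cdot+2\pi)$ of this subfamily form a wide family.} In the subfamily, the spikes up to $\theta_S-\eta'/2$ are regular by (F), and their phases are continuous in $\tau$. As the onset runs over $I$, the number of spikes before $\theta_S-\eta'$ changes by at least $c/\delta$. So there are $\tau_1,\tau_2$ and $j$ such that spike $j$ of $x_{\tau_1}$ and spike $j+1$ of $x_{\tau_2}$ both occur exactly at $\theta_S-\eta'$.

For $\tau$ between $\tau_1$ and $\tau_2$, the states of the successors at $\theta_-$ form an arc that goes once around the equilibrium. By Step 1, a segment of length at most $H^2$ closes the arc to a curve. This curve winds around the states of both $x_+$ and $x_-$, and the flow preserves winding numbers. So at $\theta_L$ the image curve has a point with $x\ge x_+$ and a point with $x\le x_-$.

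Between $\theta_+$ and $\theta_L$ we have $\bar w\le-c$, in the notation of the proof of Proposition~\ref{P:real}~v). Differences of solutions therefore satisfy
\[
D(\eps W^2+V^2)=2\bar wW^2+2(\bar g-1)WV\le CV^2 .
\]
So at $\theta_L$ the image of the closing segment has diameter at most $\eps^{-1/2}e^{C/\delta}H^{7/4}\le H$. By \eqref{xpm}, the image of the arc alone reaches both values $x_*(\theta_L)\pm H$.

Start from the wide family of Step 2, and alternate Steps 3 and 4 with the prescribed types. This gives nested compact parameter intervals. Any point of their intersection gives the required solution.
\end{proof}

\section{Discussion}\label{S:disc}

The results give the following picture of burst onset for small $\eps$ and $\delta$. The silent phase erases the previous burst so thoroughly that the gap between a solution and the repelling super-slow solution is, to leading order, the function $S$ generated at the complex fold. A real solution can follow the repelling branch only if this gap is real. That happens near $\omega=\eps\Omega/(n\pi)$, and the burst can then be postponed until $|S|$ is of order one, at $\theta_B$.

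This supports the conclusion of \cite{MCA} that canards at the folded node make spike adding non-monotone. The long canards are, however, located by $\Omega$ and not by the eigenvalue ratio. The two spacings agree in the limit at the folded saddle-node (Remark~\ref{R:ratio}), which may account for the partial alignment reported in \cite{MCA}.

Several questions remain open. We have not estimated $\eps_0$, and do not claim that the theorems apply at the value $\eps=0.08$ used in \cite{MCA}. Our counts have a small relative error, so they do not resolve individual spikes added at the folded saddle, or exclude small losses outside the windows. The periodic solutions of Corollary~\ref{C1} need not be stable, and the solutions of Theorem~\ref{T2} need not lie on an attractor. Finally, \cite{MCA} found similar cusps in the Morris--Lecar model. It would be natural to look for the complex singularity that plays the role of $\theta_*$ there.

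\section{Appendix}

\subsection{Construction of the domains}\label{A:dom}

A path is \emph{descending} for a function $k$ if $\Re(k\,d\theta)\le-c|k||d\theta|$ along it. We construct the roofs as Lipschitz graphs that are descending for $\lambda_0$ when followed toward, and slightly past, the line $\sigma=\theta_N$.

Let $p$ be negative, or small and positive. By the proof of Proposition~\ref{P:geo}, the level $P=p$ is a graph over those $\sigma$ for which $P(\sigma)<p$ and, if $\sigma>\sigma_*$, $P>p$ on the lower side of $\Gamma$ above $\sigma$. A compact piece of this graph in $\Sigma$ becomes descending if we let the level decrease at a small constant rate in the direction of travel. Near a real point other than $\theta_N$, $\lambda_0$ is nearly real. So a short segment of slope $\pm1$ heading toward $\sigma=\theta_N$ is descending, and it can be used to join such a piece to the real axis. This gives $h_a$ and $h_\vartheta$. It also gives $h_+$, which starts above $\theta_*$ and is extended as a constant for $\sigma>\sigma_*$.

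For $h_r$, take short segments of the rays $\phi=3\pi/2+3\chi/4$ and $\phi=\pi$, and attach tilted level curves at their ends. The level at the right end is positive and as small as we wish, so the vertex $\theta_C$ is slightly larger than $\theta_B$. After multiplication by $1-L\delta^{2/3}$, the two segments have $\phi\in[3\pi/2,3\pi/2+3\chi/4]$ and $\phi\in[\pi,3\pi/2]$. By \eqref{arg}, up to small errors, $\arg(\lambda_0d\theta)$ then lies in
\[
[\pi/2+\chi/4,\ \pi/2+5\chi/8]\qquad\text{and}\qquad[3\pi/4-\chi/2,\ \pi-\chi/2],
\]
respectively. So the lowered roof is descending, uniformly in $\delta$.

We claim that each domain has base points $\theta_s$ and $\theta_f$ from which all its points can be reached, within the domain, by paths descending for $\lambda_0$ and for $w_0=1-x_0^2$, respectively. By symmetry we consider $s\ge0$. On $U^\vartheta$, $U^r$ and $U^+$,
\[
0\le\arg w_0\le\pi-c,\qquad -\pi+c\le\arg\lambda_0\le0,
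\]
with $c$ independent of small $\beta$ and $r$. This follows from Proposition~\ref{P:geo}~i) and compactness, using \eqref{arg} near $\theta_*$ and the simple zero of $w_0$ near $\theta_N$. Hence, for small $\beta$, the direction $i-\beta$ is descending for $w_0$, and $-i-\beta$ is descending for $\lambda_0$. We also require $\beta\operatorname{Lip}(h)<1$ for each roof.

In $U^\vartheta$ and $U^r$, both base points are the vertex. For $w_0$, follow the real axis and then the direction $i-\beta$. For $\lambda_0$, follow the roof and then $-i-\beta$. The domain $U^a$ is treated in the same way, with the directions $\pm i+\beta$.

In $U^+$, let $\theta_f$ and $\theta_s$ be the lower and upper ends of the right edge. For small $s_0$ the lower boundary is descending for $w_0$. Follow it and then the direction $i-\beta$. On the right edge $s\ge s_0$ and $\arg\lambda_0\le-c$, so for small $\beta$ this edge is descending for $\lambda_0$ in the downward direction. Follow it or the roof, and then $-i-\beta$. This proves the claim.

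\subsection{Proof of Proposition~\ref{P:out}}\label{A:out}

Let $m=w(x_0)-\eps\lambda$, so that $m\lambda=g'(x_0)$. On the domains, $\lambda/\lambda_0$ and $m/w_0$ are $1+O(\eps)$. So the paths just constructed are descending for $\lambda$ and $m$. Put
\[
\xi=x-x_0,\qquad p=v-f(x_0)-\eps\lambda\xi,\qquad q=m\xi-v+f(x_0).
\]
Then $\xi=(p+q)/(m-\eps\lambda)$, and \eqref{sys} becomes
\begin{equation}\label{pq}
Dp=\lambda p+F_1(\xi,\theta),\qquad \eps Dq=mq+F_2(\xi,\theta).
\end{equation}
The derivatives of $x_0$, $\lambda$, $m$ and $G$ are $O(1/G)$. Hence, for bounded $\xi$,
\[
|F_j|\le C(|\xi|^2+\delta/G),\qquad |\partial_\xi F_j|\le C(|\xi|+\delta/G).
\]
Also $\sup\delta G^{-3}\le CL^{-3/2}$ is small.

First regard $F_1,F_2$ as given holomorphic functions of $\theta$, and prescribe $p(\theta_s)$ and $q(\theta_f)$. The solution of \eqref{pq} is holomorphic on the simply connected domain. Along the respective descending paths, with arclength $l$,
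\[
\delta\frac d{dl}\frac{|p|}G\le-cG\,\frac{|p|}G+\frac{|F_1|}G,\qquad
\eps\delta\frac d{dl}\frac{|q|}G\le-c\,\frac{|q|}G+\frac{|F_2|}G .
\]
The terms containing the derivative of $G$ have been absorbed, since $\delta G^{-3}$ is small. In the norm $\sup(|p|+|q|)/G$, the solution is therefore bounded by
\[
C\big(d+\sup(|F_1|+|F_2|)/G^2\big).
\]

Put $d_*=d+\sup\delta G^{-3}$. By the bounds on $F_j$, the usual iteration maps a ball of radius $C'd_*$ into itself, with Lipschitz constant $O(d_*)$. For small $d_0$ and large $L$ it is a contraction. If both base points are the vertex, its fixed point is the continuation of the given real solution. On $U^+$ we take zero data.

For \eqref{exp}, write \eqref{second} as
\[
g(X)-g(x_0)=Df(X)-\eps D^2X .
\]
The left side is $g'(x_0)\xi\,(1+O(d_*))$. On the disc about an inner point, $X$ varies by $O(G)$. Cauchy's estimates bound the right side by $C\delta/G$ on a smaller disc, so $\xi=O(\delta G^{-2})$ there. A second application gives $D\xi=O(\delta^2G^{-4})$. Substituting again yields $g'(x_0)\xi=\delta w(x_0)x_0'+O(\delta^2G^{-4})$, which is \eqref{exp}. \qed

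\subsection{Proof of Proposition~\ref{P:tr}}\label{A:tr}

Here $w$, $g$ and their derivatives are evaluated at $x_0$. By \eqref{exp} and the bound on $D\xi$, the coefficients in \eqref{diff} are
\[
A=w+\delta w'x_1+O(\delta^2G^{-5}),\qquad B=g'+\delta(g''x_1-w'x_0')+O(\delta^2G^{-5}).
\]
Let $\hat\Lambda=DS/S=\lambda+\delta\ell$, where $\ell=(g''/g'-2w'/w)x_0'=O(G^{-2})$. Consider the residual
\[
\mathcal R=\eps(D\hat\Lambda+\hat\Lambda^2)-A\hat\Lambda+B .
\]
Its term of order $\delta^0$ vanishes by the definition of $\lambda$. Since $x_1=wx_0'/g'$, the coefficient of $\delta$ is
\[
\eps\lambda'+2\eps\lambda\ell+w'x_0'\,(1-w\lambda/g')=O(\eps/G).
\]
The remaining terms are $O(\delta^2G^{-5})$. Thus $|\mathcal R|\le C\delta(\eps G^{-1}+\delta G^{-5})$.

Take a segment of length $cG^2$ that ends at the given inner point and is descending for $w$. Along it, solve the Riccati equation $\eps(D\Lambda+\Lambda^2)-A\Lambda+B=0$, starting with $\Lambda=\hat\Lambda$. The error $u=\Lambda-\hat\Lambda$ satisfies
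\[
\eps Du=(A-2\eps\hat\Lambda-\eps u)u-\mathcal R,
\]
so $|u|\le C\sup|\mathcal R|$ on the segment. The function $Y=DW-\Lambda W$ is bounded at the start and satisfies $\eps DY=(A-\eps\Lambda)Y$. So $|Y|\le Ce^{-cG^2/(\eps\delta)}$ at the end. There
\[
D(W/S)=u\,W/S+Y/S .
\]
We have $|S|\ge cGe^{-CG^2/\delta}$ and $G^2/\delta\ge\delta^{-1/3}$. So the factor $C/(\delta|S|)$ is absorbed by decreasing $c$ in the exponent. This proves \eqref{tr1}, and Gronwall's inequality gives \eqref{tr2}. \qed

\end{document}
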